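# Private Distance Release within $n^{o(1)}$ of Optimal on Every Undirected Graph, under Single-Edge Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of shortest path distances in a public undirected graph on $n$ vertices with private, unbounded, nonnegative weights. Two inputs are neighbors if one weight changes by at most one. For general graphs, the best known errors are $\tilde O(n^{1/3})$ under approximate differential privacy (DP) and $\tilde O(n^{1/2})$ under pure DP. The best lower bound is $\tilde\Omega(n^{1/4})$.

For constant $\epsilon$, we determine the optimal error up to a factor $n^{o(1)}$ on each individual graph and for each set of requested pairs. It is the largest factorization norm, or equivalently hereditary discrepancy, of a shortest path system of that graph. The lower bound holds under approximate DP. The upper bound is attained by a pure DP algorithm that publishes new weights on the original edges. This algorithm does not run in polynomial time.

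In the same model, graphs with feedback vertex set number $k\ge1$ therefore admit error $k^{1/4}n^{o(1)}$, and all undirected graphs admit error $n^{1/4+o(1)}$. The exponent $1/4$ is optimal in both bounds.

## 1 Introduction

Travel times and network delays are computed from the behavior of individuals, so publishing them can expose those individuals. Differential privacy (Dwork et al., 2006) limits this exposure. The basic question is how much accuracy it costs.

**Weight private graphs.** In the model of Sealfon (2016), the graph is public and its edge weights are private. The task is to publish all pairwise shortest path (APSP) distances with small maximum additive error. Sealfon calls two weight vectors neighbors if their $\ell_1$ distance is at most one. We use the single-edge version, as do Dinitz et al. (2025) and Fan, Liu and Zou (2026). On integer weights the two definitions coincide.

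### 1.1 The Open Question, and Earlier Results

Sealfon obtained error $\tilde O(n)$ in general and polylogarithmic error on trees. Fan, Li and Li (2022) reached $\tilde O(n^{1/2})$ under approximate DP by publishing a synthetic graph with shortcut edges. Chen et al. (2023) proved the same bound independently. Fan, Li and Li also obtained error $\tilde O(k)$ when deleting $k$ vertices leaves a forest. This raises the question of which property of the topology governs the error.

Fan, Liu and Zou (2026) improved the approximate DP bound to $n^{1/3+o(1)}$ in general and $n^{1/4+o(1)}$ on planar graphs. Tofighi Mohammadi and Ebrahimi (2026) made the overhead polylogarithmic, allowed $\ell_1$ neighbors, and obtained $\tilde O(n^{1/2})$ under pure DP.

The known lower bounds freeze the shortest paths, so that distances become linear queries, and then apply discrepancy theory. The best is $\tilde\Omega(n^{1/4})$ (Bodwin et al., 2024). Fan, Liu and Zou ask how much additional error is caused by the paths themselves being private. They leave open the gap between the exponents $1/4$ and $1/3$.

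### 1.2 Our Results and Techniques

Let $G=(\mathbb V,\mathbb E)$ be connected, simple and undirected, and let $\mathcal Q$ be a nonempty set of pairs of distinct vertices. For positive weights $w$ with unique shortest paths, let $\mathbf A_w\in\{0,1\}^{\mathcal Q\times\mathbb E}$ record the edges of each requested path. Define

$$\gamma=\gamma(G,\mathcal Q)=\max_w\gamma_2(\mathbf A_w).$$

Here $\gamma_2(\mathbf A)$ is the minimum, over factorizations $\mathbf A=\mathbf L\mathbf R$, of the largest Euclidean row norm of $\mathbf L$ times the largest Euclidean column norm of $\mathbf R$. Note that $1\le\gamma\le\sqrt n$.

**The optimal error on every graph.** For single-edge neighbors and $1/\log n\le\epsilon\le1$, we give an inefficient $\epsilon$-DP algorithm with error $\gamma\,n^{o(1)}$. Every $(1,0.1)$-DP algorithm has error $\Omega(\gamma/\log^2n)$ (Theorem 3.11). In this model, neither hiding the paths nor insisting on pure DP costs more than a factor $n^{o(1)}$.

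**Graphs with small feedback vertex set number.** Bounding $\gamma$ gives the following errors (Theorem 4.2).

| Setting | Earlier, pure | Earlier, approximate | Here, pure | Worst-case lower bound |
|---|---|---|---|---|
| All graphs | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4+o(1)}$ | $n^{1/4}$ |
| Feedback vertex set number $k$ | $k$ | $k^{1/2}$ | $k^{1/4}n^{o(1)}$ | $k^{1/4}$ |
| Pairs among $h\le\sqrt n$ terminals | $h$ | $h^{1/2}$ | $h^{1/2}n^{o(1)}$ | $h^{1/2}$ |

Logarithms are omitted. The earlier bounds are those of Tofighi Mohammadi and Ebrahimi, combined in the second row with the reduction of Fan, Li and Li. Unlike ours, they hold in polynomial time, for $\ell_1$ neighbors and for arbitrarily small $\epsilon$. The lower bounds come from the construction of Bodwin et al.

The proof has three steps.

1. We reduce privacy to counting. It suffices to show that inputs within $r$ changes of one another produce only $e^{r/\mathrm{polylog}(n)}$ essentially different distance tables.
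2. We show that a few shortcuts leave only $\gamma^2n^{o(1)}$ units of uncertainty on each requested path. The shortcuts may depend on the input, because they are counted and never published.
3. We show that $\Delta$ units of uncertainty move a distance by only $\sqrt\Delta\,n^{o(1)}$, once a short description of the input is fixed. This is the main step. A larger movement requires correlation between distant parts of the graph, and correlation makes the input cheaper to describe.

### 1.3 More Related Work

- **Public paths.** When the paths are known, error $\tilde O(n^{1/4})$ is due to Deng et al. (2023), and to Ashvinkumar et al. (2025) under pure DP. Our shortcut lemma runs the trace argument of Chazelle and Lvov (2001) and Bodwin et al. in reverse.
- **Mechanisms.** Our algorithm iterates the exponential mechanism (McSherry and Talwar, 2007) with inverse sensitivity scores (Asi and Duchi, 2020). Packings are a standard source of lower bounds (Hardt and Talwar, 2010). Lemma 3.4 is the multiplicative update argument of Littlestone (1988) and Hardt and Rothblum (2010). Our lower bound is the argument of Muthukrishnan and Nikolov (2012) and Chen et al.
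- **Measure decomposition.** Lemma 2.4 adapts Austin's (2018) idea of splitting a measure until its dual total correlation stops falling. Lemma 2.5 follows the method of Gromov and Milman (1983).

## 2 Background

Logarithms and entropies are natural unless a base is shown, and $n$ is sufficiently large. Put $\ell=\lceil\log\log n\rceil$. In our bounds, $n^{o(1)}$ stands for $n^{O(\log\ell/\ell)}$.

### 2.1 Differential Privacy

Vectors $w,w'\in\mathbb R_{\ge0}^{\mathbb E}$ are *neighbors* if they differ in one coordinate, by at most one. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal A(w)\in O]\le e^\epsilon\Pr[\mathcal A(w')\in O]+\delta$$

for all neighbors and all events $O$. It is $\epsilon$-DP, or *pure*, if $\delta=0$. We write $d_w$ for the shortest path distance and $w(P)=\sum_{e\in P}w_e$.

### 2.2 Three Known Results

**Lemma 2.1** (Matoušek, 1996). There is a random family of $O(\ell n^{1/\ell}\log n)$ nonempty sets $S\subseteq\mathbb V$ with the following property. For every pseudometric $d$, with probability at least $1/2$, all $u,v$ satisfy $\max_S|d(S,u)-d(S,v)|\ge d(u,v)/(2\ell)$.

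**Lemma 2.2** (Fakcharoenphol, Rao and Talwar, 2004; Mendel and Naor, 2007). For every $R>0$, an $N$-point metric space has a random partition into parts of diameter at most $R$ that cuts each $\mathrm{Ball}(v,tR)$ with probability $O(t)\cdot\big(1+\log(N/|\mathrm{Ball}(v,R/8)|)\big)$.

**Lemma 2.3** (Matoušek, Nikolov and Talwar, 2020). A matrix $\mathbf A$ with at most $n^2$ rows has $\gamma_2(\mathbf A)\le O(\log n)\,\mathrm{herdisc}(\mathbf A)$. Here $\mathrm{herdisc}(\mathbf A)$ is the maximum, over column sets $F$, of $\min_{z\in\{\pm1\}^F}\|\mathbf A_Fz\|_\infty$.

### 2.3 Two Probability Facts

The random variables in this subsection take finitely many values. The *total correlation* of $Y=(Y_j)$ is $\mathrm{TC}(Y)=\sum_jH(Y_j)-H(Y)$. If each $Z_j$ is a function of $Y_j$, then $H(Y_j\mid Z)\le H(Y_j)-H(Z_j)$, and so

$$0\le\mathrm{TC}(Y\mid Z)\le\mathrm{TC}(Y)-\mathrm{TC}(Z).\tag{2.1}$$

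Let $B\ge16$ be a power of two, and put $C=4B^3$. Let $S$ contain each index independently with probability $B^{-3}$.

**Lemma 2.4.** Partition the indices of $Y$ into groups $c$, with tuples $Y_c$. There is a random variable $W$ with

$$I(Y;W)+C\cdot\mathrm{TC}\big((Y_c)_c\mid W\big)\le C\cdot\mathrm{TC}(Y)$$

such that, conditionally on each value of $W$:

(a) every function $f$ of one $Y_c$ satisfies $\operatorname{Var}f\le2B^3\,\mathbb E_S\mathbb E\operatorname{Var}(f\mid Y_{c\setminus S})$;

(b) if each event $E_c$ is determined by $Y_c$, then $\Pr[\bigcap_cE_c]^2\le\prod_c\Pr[E_c]$.

*Proof.* Put $\Psi_c=H(Y_c)-B^3\,\mathbb E_SH(Y_c\mid Y_{c\setminus S})$. The chain rule gives $\Psi_c\ge0$. The bound $H(Y_{c\setminus S})\le\sum_{j\in c\setminus S}H(Y_j)$ gives $\Psi_c\le B^3\,\mathrm{TC}(Y_c)$. Regard

$$\Phi=-H(Y)+2\sum_c\Psi_c+C\cdot\mathrm{TC}\big((Y_c)_c\big)$$

as a continuous function of the law of $Y$. Write that law as a finite mixture minimizing the average of $\Phi$. A minimizer exists by compactness and Carathéodory's theorem. Let $W$ be the index of the component. Comparison with the trivial mixture proves the information bound.

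Fix a component, and let $W'$ be any further variable. Put $i=I(Y;W')$, $i_c=I(Y_c;W')$ and $e_c=\mathbb E_SI(Y_c;W'\mid Y_{c\setminus S})\le i_c$. Minimality gives

$$i+2\sum_c(B^3e_c-i_c)+4B^3\Big(i-\sum_ci_c\Big)\ge0.\tag{2.2}$$

If $W'$ is generated from one $Y_c$, then $i_c=i$ and the other groups contribute at most zero. Hence $i\le2B^3e_c$. Take $W'=\pm1$ with probabilities $(1\pm tf)/2$. Comparing the terms of order $t^2$ as $t\to0$ proves (a).

For any $W'$, (2.2) gives $\sum_ci_c\le2i$. Let $E=\bigcap_cE_c$ have positive probability. Take $W'=1$ with probability $t\mathbf 1_E$, and $W'=0$ otherwise. To first order in $t$, we have $i=t\Pr[E]\log(1/\Pr[E])$ and $i_c\ge t\Pr[E]\log(1/\Pr[E_c])$. This proves (b). ∎

**Lemma 2.5.** Suppose $Y_c$ satisfies (a). Let $F$ be a minimum of finitely many functions of $Y_c$. Suppose each of them has numbers $g_j\ge0$, at most $B^2$ of them nonzero, with $\sum_jg_j^2\le v$, such that changing any set $S$ of coordinates changes it by at most $\sum_{j\in S}g_j$. Then for every integer $m\ge16$,

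$$\Pr\big[|F-\operatorname{med}F|>2m^{3/2}(\log_2B)\sqrt v\big]\le B^{6-m}.$$

*Proof.* Obtain $Y'_c$ by resampling the coordinates in $S$ given the others, and put $F'=F(Y'_c)$. Then $F'-F\le J:=\sum_{j\in S}g_j$, where the $g_j$ belong to the function attaining the minimum at $Y_c$.

Put $s=\sqrt{mv}$. Given $Y_c$, we have $J^2\le B^2v$ and $\mathbb EJ^2\le2B^{-3}v$. Also $\Pr[J>s]\le B^{-m}$, since $J>s$ requires more than $m$ nonzero terms.

Let $f$ and $f'$ be $F$ and $F'$ clipped to $[a,a+s]$. By exchangeability, the expected conditional variance in (a) equals $\mathbb E(f'-f)_+^2$. If $f'>f$ and $J\le s$, then $|F-a|<s$. Therefore

$$\Pr[F\le a]\Pr[F\ge a+s]\le\frac{\operatorname{Var}f}{s^2}\le\frac14\Pr[|F-a|<s]+B^{5-m}.$$

So each step of length $2s$ away from the median halves the tail probability, up to an additive $2B^{5-m}$. Take $m\log_2B$ steps in each direction. ∎

## 3 Private Synthetic Graph Release with Near-Optimal Error

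Fix $1/\log n\le\epsilon\le1$, and put

$$\eta=\epsilon/12^{\ell+1},\qquad\lambda=\eta^{-1}\log^5n.$$

Both $1/\eta$ and $\lambda$ are polylogarithmic in $n$. For weight vectors $x,y$, define

$$\operatorname{dist}(x,y)=\sum_e\lceil|x_e-y_e|\rceil,\qquad\operatorname{gap}(x,y)=\max_{(u,v)\in\mathcal Q}|d_x(u,v)-d_y(u,v)|.$$

Then $\operatorname{gap}\le\operatorname{dist}$. The diameter of a set of weight vectors is measured in $\operatorname{dist}$.

### 3.1 Challenges and the New Algorithm

Independent noise on a fixed path with $h$ edges sums to about $\sqrt h$. A shortest path computation, however, selects the path with the most favorable noise, and its bias can be of order $h$. We therefore use edge noise only to restrict the input to a finite set. The output is chosen from that set by repeated smoothing and truncation.

**Algorithm 1.** The public parameters are $T=\lceil n^{4/\ell}\rceil$, $\eta_j=12^j\eta$, and a number $\alpha\ge\lambda$.

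1. Round $w$ down to a vector $x$ of multiples of $1/n$. Add independent $\mathrm{Lap}(2/\epsilon)$ noise to each coordinate to get $\tilde x$.
2. Let $\mathcal D$ consist of the nonnegative vectors of multiples of $1/n$ within $8\epsilon^{-1}\log n$ of $\tilde x$ in every coordinate. If $\mathcal D$ is empty, output zero.
3. For $y\in\mathcal D$, let $p_y^0$ be the point mass at $y$. For $j=0,\dots,\ell$, define, for every weight vector $y$ and every $a\in\mathcal D$,
$$q_y^j(a)=\max_{y'\in\mathcal D}e^{-3\eta_j\operatorname{dist}(y,y')}p_{y'}^j(a),\qquad N_y^j(t)=\sum_{a:\ \operatorname{gap}(a,y)\le t}q_y^j(a).$$
If $j<\ell$, then for each $y\in\mathcal D$ choose $t_y\in\{2\alpha(jT+i):0\le i<T\}$ minimizing $N_y^j(t+2\alpha)/N_y^j(t)$. Let $p_y^{j+1}$ be $q_y^j$ restricted to $\{a:\operatorname{gap}(a,y)\le t_y\}$ and normalized.
4. Output weights $a\in\mathcal D$ with probability proportional to $q_x^\ell(a)$.

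We have $x\in\mathcal D$ with probability at least $1-n^{-2}$. On $\mathcal D$, each weight varies by at most $\lambda$, and each weight or distance takes at most $n^3$ values. Both $\log|\mathcal D|$ and the diameter of $\mathcal D$ are at most $n^3$.

### 3.2 Privacy Analysis

**Lemma 3.1.** Algorithm 1 is $\epsilon$-DP.

*Proof.* Neighbors are rounded to vectors at $\operatorname{dist}$ at most one, so step 1 is $\epsilon/2$-DP. Given $\tilde x$, the distributions $p_y^j$ are public. Passing to a neighbor changes each $q_x^\ell(a)$ by a factor of at most $e^{3\eta_\ell}$. So step 4 is $6\eta_\ell$-DP, and $6\eta_\ell=\epsilon/2$. ∎

### 3.3 From Accuracy to Counting

**Lemma 3.2.** Suppose that, for all $r$, every subset of $\mathcal D$ with diameter at most $r$ and all pairwise gaps larger than $\alpha$ has at most $e^{\eta r}$ elements. If $x\in\mathcal D$, then $\operatorname{gap}(a,x)\le(2\ell T+1)\alpha$ with probability at least $1-n^{-2}$.

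*Proof.* By construction, $p_y^j$ is supported within gap $2jT\alpha$ of $y$. Put $r_j=\alpha T^{\ell-j}$. We show by induction that every $\mathcal X\subseteq\mathcal D$ of diameter at most $r$, where $r\ge r_j$, satisfies

$$\sum_a\max_{y\in\mathcal X}p_y^j(a)\le e^{\eta_jr}.\tag{3.1}$$

For $j=0$ this follows from $\log|\mathcal D|\le n^3$.

Assume (3.1) for $j$, and apply it to the balls around $y\in\mathcal D$. The total mass of $q_y^j$ is at most $\sum_{i\ge0}e^{-3\eta_ji}e^{\eta_j(2i+r_j)}\le e^{2\eta_jr_j}$. Since $N_y^j(2jT\alpha)\ge1$, the ratio minimized in step 3 is at most $e^{2\eta_jr_{j+1}}$.

Let $\mathcal X$ have diameter at most $r$, where $r\ge r_{j+1}$. Using a maximal separated subset, split $\mathcal X$ into at most $Te^{\eta r}$ groups, each with gaps at most $2\alpha$ and a common value $t$ of $t_y$. Fix $y_0$ in a group. Every $y$ in that group satisfies

$$N_y^j(t)\ge e^{-2\eta_jr}N_y^j(t+2\alpha)\ge e^{-5\eta_jr}N_{y_0}^j(t)\ge e^{-7\eta_jr}N_{y_0}^j(t+2\alpha).$$

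Also $q_y^j\le e^{3\eta_jr}q_{y_0}^j$, and $p_y^{j+1}$ is supported within gap $t+2\alpha$ of $y_0$. So the group contributes at most $e^{10\eta_jr}$. Summing over groups gives at most $e^{12\eta_jr}$, which completes the induction.

Finally, $q_x^\ell$ has mass at least one. An output with gap above $(2\ell T+1)\alpha$ receives weight only from vectors $y'$ with $\operatorname{dist}(x,y')>\alpha$. By (3.1), such outputs have total weight at most $\sum_{i>\alpha}e^{-\eta_\ell i}\le n^{-2}$. ∎

It remains to verify the hypothesis of this lemma with $\alpha=\gamma n^{o(1)}$.

### 3.4 Small Discrepancy Gives Shortcuts

Let $\Pi$ be the set of requested paths for some weights with unique shortest paths. The common edges of two paths of $\Pi$ form a subpath. For a family $\mathcal S$ of subpaths, let $P_{\mathcal S}$ be the set of edges of $P$ that lie in no member of $\mathcal S$ contained in $P$.

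**Lemma 3.3.** There is a family $\mathcal I$ of subpaths with the following properties.

- The members of $\mathcal I$ contained in any one $P\in\Pi$ are pairwise nested or edge-disjoint.
- For every $\mu\in\mathbb R_{\ge0}^{\mathbb E}$ and integer $1\le q\le n^4$, some $\mathcal S\subseteq\mathcal I$ of size $O(q\log n)$ satisfies $\mu(P_{\mathcal S})\le n^{o(1)}\gamma^2\|\mu\|_1/q$ for all $P\in\Pi$.

*Proof.* As in a skip list, give the vertices independent geometric ranks. Let $\mathcal I$ consist of the subpaths whose interior vertices all have smaller rank than both endpoints. Two such subpaths of one path cannot cross.

With positive probability, the following holds for some $b=O(\log^2n)$. Each edge of a path $P$ lies in at most $b$ members of $\mathcal I$ contained in $P$, since there is at most one for each value of the smaller endpoint rank. Each subpath splits into at most $b$ members, by cutting at the weak records of the rank from both ends. Fix such ranks.

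Let $P$ be uniform on a nonempty subset $\Pi'$ of $\Pi$. Define $\mathbf M_{\mathcal S}(P,e)=\sqrt{\mu_e/|\Pi'|}\,\mathbf 1[e\in P_{\mathcal S}]$, and put $h=\|\mathbf M_{\mathcal S}\|_F^2=\mathbb E\,\mu(P_{\mathcal S})$. The nuclear norm of $\mathbf M_\emptyset$ is at most $\gamma\|\mu\|_1^{1/2}$. Suppose $|\mathcal S|\le m$. Then $\mathbf M_\emptyset-\mathbf M_{\mathcal S}$ has rank at most $m$, so the singular values satisfy

$$\sum_{i>2m}\sigma_i(\mathbf M_{\mathcal S})^2\le\sum_{i>m}\sigma_i(\mathbf M_\emptyset)^2\le\gamma^2\|\mu\|_1/m.$$

Put $g(I)=\mathbb E\big[\mathbf 1[I\subseteq P]\,\mu(I\cap P_{\mathcal S})\big]$, so that $\sum_{I\in\mathcal I}g(I)\le bh$. Let $t=\lceil e^{\sqrt{\log n}}\rceil$. Form $\mathcal S'$ by adding every $I$ with $g(I)>\theta:=bh/((t-1)m)$. Then $|\mathcal S'|\le tm$.

Put $h'=\mathbb E\,\mu(P_{\mathcal S'})$, and let $P'$ be an independent copy of $P$. Split $P\cap P'$ into members of $\mathcal I$ and apply Cauchy–Schwarz:

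$$\|\mathbf M_{\mathcal S'}\mathbf M_{\mathcal S}^\top\|_F^2=\mathbb E\,\mu(P_{\mathcal S'}\cap P'_{\mathcal S})^2\le b\,\mathbb E\sum_{I\subseteq P}\mu(I\cap P_{\mathcal S'})\,g(I)\le b^2\theta h'.$$

The last step holds because any $I\subseteq P$ that meets $P_{\mathcal S'}$ was not added.

Now $h'=\operatorname{tr}(\mathbf M_{\mathcal S'}\mathbf M_{\mathcal S}^\top)$. Separating the top $2m$ singular directions of $\mathbf M_{\mathcal S}$ from the others gives

$$h'\le\sqrt{2m\,b^2\theta h'}+\sqrt{h'\gamma^2\|\mu\|_1/m},\qquad\text{hence}\qquad tm\,h'\le8b^3\,mh+2t\gamma^2\|\mu\|_1.$$

Start from $m=1$, $\mathcal S=\emptyset$ and $h\le\|\mu\|_1$, and repeat while $tm\le q$. There are $O(\sqrt{\log n})$ rounds, and they end with $h\le n^{o(1)}\gamma^2\|\mu\|_1/q$. By Markov's inequality, half of the paths in $\Pi'$ satisfy twice this bound. Repeat on the remaining paths, and take the union of the $O(\log n)$ families. ∎

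### 3.5 A Common Metric and a Common Clock

Fix a nonempty $\mathcal X\subseteq\mathcal D$ of diameter at most $r$, where $\lambda\le r\le n^3$. Fix $x^\circ\in\mathcal X$, and put $\xi_x=|x-x^\circ|$ coordinatewise.

We will repeatedly shrink $\mathcal X$. A step has *cost* $c$ if it keeps at least an $e^{-c}$ fraction. For example, suppose each $x$ produces a list of at most $N$ items from a set of polynomial size. Keeping the inputs with the most common list costs $O(N\log n)$.

**Lemma 3.4.** Start with $\omega_e=n^{-2}$ for all $e$. Call an edge set $P$ *violated* if $\xi_x(P)>4\omega(P)+\lambda$. An *update* doubles $\omega$ on a violated set. Every sequence of updates has length $O(r\log n/\lambda)$ and keeps $\|\omega\|_1=O(r\log n)$.

*Proof.* Write $\xi=\xi_x$. The potential $\sum_e\big(\xi_e\log(\xi_e/\omega_e)-\xi_e+\omega_e\big)$ is nonnegative and starts at $O(r\log n)$. An update lowers it by $\xi(P)\log2-\omega(P)\ge\omega(P)+\lambda/2$. ∎

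**Lemma 3.5.** At cost $O(r\log^2n/\lambda)$, we can ensure that some metric $\rho$ on $\mathbb V$ and some $\Lambda$ with $2\lambda\le\Lambda\le n^{o(1)}$ satisfy

$$\rho-\Lambda\le d_x\le2\ell\rho+\Lambda\qquad\text{for all }x\in\mathcal X.$$

*Proof.* For each pair of vertices, consider a shortest path for the current $x^\circ+4\omega$, with ties broken by a fixed rule. Update while one of these paths is violated, and list the pairs used. Keep the inputs with the most common list. They share the final $\omega$. Put $\mu_x=4\omega+\xi_x$. For all remaining $x,x'$ and every $u$–$v$ path $P$,

$$d_{x'}(u,v)\le d_{x^\circ+4\omega}(u,v)+\lambda\le x(P)+\mu_x(P)+\lambda.\tag{3.2}$$

Fix a family of $N$ sets from Lemma 2.1 that works for half of the inputs, and keep that half. Put $\Lambda'=\lambda N$.

For each set $S$ in the family, process a shortest path forest of $x$ rooted at $S$ from the leaves upward. Select a nonroot vertex if its parent edge, followed by some path down through unselected vertices, has $\mu_x$-weight above $\Lambda'$. These witnessing paths are edge-disjoint, so at most $\|\mu_x\|_1/\Lambda'$ vertices are selected. The path to any vertex from its nearest selected ancestor or root has weight at most $\Lambda'$.

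List the selected vertices and their distances from $S$, for all $S$, and keep the most common list. By (3.2), $|d_x(S,v)-d_{x'}(S,v)|\le2\Lambda'$ for all remaining $x,x'$ and all $S,v$. Take any remaining $x$. Set $\rho(u,v)=1+\max_S|d_x(S,u)-d_x(S,v)|$ for $u\ne v$, and $\Lambda=10\ell\Lambda'$. ∎

Next we introduce a clock that measures the uncertainty along a route. Given a vector $\omega$ and a list of shortcuts, allow the following moves.

| Move | Length under $x$ | Time |
|---|---|---|
| Plain move along an edge $e$ | $\max(x_e,x_e^\circ)$ | $\omega_e$ |
| Exact move along an edge $e$ | $x_e$ | $\omega_e+1$ |
| Listed shortcut between $u$ and $v$ | $d_x(u,v)$, recorded in the list | $0$ |
| Jump from $u$ to $v$ | $2\ell\rho(u,v)+\Lambda$ | $0$ |
| Wait | $0$ | $n^{-2}$ |

A *state* is a vertex together with a time, which is a multiple of $n^{-2}$ in $[0,n^2]$. The set $\Sigma$ of states has size at most $n^6$. For states $s,t$, let $\Delta(s,t)$ be the time of $t$ minus the time of $s$, and let $\rho(s,t)$ refer to their vertices. Let $D_x(s,t)$ be the least length of a route from $s$ to $t$. It is finite exactly when $\Delta(s,t)\ge0$, and we consider only such pairs.

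**Lemma 3.6.** At cost $O(r\log^4n/\lambda)$, we can make $\omega$ and the shortcut list common to all of $\mathcal X$, so that for all $x,x'\in\mathcal X$:

(a) $\rho-\Lambda\le D_x\le2\ell\rho+\Lambda$;

(b) $|D_x-D_{x'}|\le\Lambda(1+\Delta)$;

(c) $D_x\big((u,0),(v,\Delta^*)\big)=d_x(u,v)$ for all $(u,v)\in\mathcal Q$, where $\Delta^*=\gamma^2n^{o(1)}$.

*Proof.* Perturb $x$ slightly to obtain a unique shortest path system $\Pi$ whose paths are also shortest for $x$. Fix its family $\mathcal I$ from Lemma 3.3. To *treat* a vector $\mu$, apply that lemma with $q=\lceil\|\mu\|_1/\lambda\rceil$, and list the endpoints and lengths of the chosen subpaths as shortcuts.

Restart $\omega$ at $n^{-2}$, and treat $\omega+\mathbf 1[x\ne x^\circ]$. The *nominal length* of a route counts each edge move at $x_e^\circ$. For each pair of states, take a route of least nominal length whose vertices trace a simple path, with ties broken by a fixed rule.

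While the edge set of one of these routes is violated, list that pair of states and update $\omega$. After update number $t$, treat the total increase of $\omega$ over the last $2^a$ updates, where $2^a$ is the largest power of two dividing $t$. Then recompute the routes.

Each increase is treated $O(\log n)$ times. By Lemma 3.4, the whole list has $O(r\log^3n/\lambda)$ items. Keep the most common list.

Part (a) follows from Lemma 3.5, since no route is shorter than the true distance.

For (b), let $\nu$ be the least nominal length for a pair of states. Its route is not violated, so $D_{x'}\le\nu+4\Delta+\lambda$. Any route makes at most $\Delta$ exact moves, so $D_x\ge\nu-\lambda\Delta$.

For (c), the final vector $\omega+\mathbf 1[x\ne x^\circ]$ is a sum of $O(\log n)$ treated vectors. Follow the path of $\Pi$, using its maximal chosen subpaths as shortcuts. On the other edges, make an exact move if $x_e\ne x_e^\circ$ and a plain move otherwise. The length is $d_x(u,v)$. The time is at most $\gamma^2n^{o(1)}$ by Lemma 3.3. ∎

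The goal of the next two subsections is to replace $1+\Delta$ in (b) by its square root.

### 3.6 A Hierarchy that Shortest Paths Rarely Cross

Put $Q_0=\ell^4$ and $Q_1=\lambda\log^2n$. Balls and diameters of vertex sets refer to $\rho$.

**Lemma 3.7.** There is a random rooted tree of vertex sets, with some nodes *marked*, and a random set $\mathbb V_1\subseteq\mathbb V$, as follows.

(a) The root is $\mathbb V$, and children partition their parent. The leaves are the nodes of diameter at most $8Q_1\Lambda$. A child that is not a leaf has at most half of the vertices of its parent.

(b) $\Pr[v\notin\mathbb V_1]\le1/\lambda$ for every $v$. Each $v\in\mathbb V_1$ lies in at most $M=O(\log n/\ell^4)$ marked nodes.

(c) Each internal node has a number $R\ge2Q_1\Lambda$ such that all its children but at most one lie in a ball of radius $3R$. Vertices of $\mathbb V_1$ in different children are at least $R/Q_1$ apart, and at least $R/Q_0$ apart if both children are unmarked.

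*Proof.* Let $A$ be a node that is not a leaf. Take the least $R\ge2Q_1\Lambda$ such that a ball of radius $R$ centered in $A$ contains more than half of $A$. Then $R\le\operatorname{diam}A$.

Cut $A$ around this center at a uniform radius in $[R,2R]$. Keep the outside as one part, and partition the inside by Lemma 2.2 with diameter $R/100$. Let $\delta(v)$ be the distance from $v$ to the other parts. Choose $\theta$ uniformly in $[R/Q_0,2R/Q_0]$. Each part yields a marked child $\{\delta\le\theta\}$ and an unmarked child $\{\delta>\theta\}$, with empty sets omitted.

Exclude $v$ from $\mathbb V_1$ if $\delta(v)\le R/Q_1$ or $|\delta(v)-\theta|\le R/Q_1$ at some node. Also exclude it if it lies in more than $M$ marked nodes.

Part (c) holds because $\delta$ is 1-Lipschitz on each part. For (a), the outside has less than half of $A$. If $R=2Q_1\Lambda$, the inside children are leaves. Otherwise each of them has at most half of $A$, by the minimality of $R$.

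For (b), consider the event $\delta(v)\le tR$. The radial cut causes it with probability at most $2t$. If $v$ falls inside, the second partition causes it with conditional probability $O(t)(1+g)$. Here $g=\log(|A|/N_v)$, and $N_v$ counts the inside vertices within $R/800$ of $v$.

Let $A_1\supset A_2\supset\cdots$ be the nodes at which $v$ falls inside. Then $\operatorname{diam}A_{i+2}\le R_i/10^4$. So $g_i\le\log(|A_i|/|A_{i+2}|)$, where a missing set counts as a singleton. Hence $\sum_ig_i\le2\log n$ always.

The depth is $O(\log n)$. So the first exclusion rule applies with probability $O(Q_0\log n/Q_1)\le1/(2\lambda)$. The conditional probabilities of the events $\delta(v)\le2R/Q_0$, split by cause as above, always sum to $O(\log n/Q_0)$. Thus the number $m$ of marked nodes containing $v$ satisfies $\mathbb E\,2^m\le e^{O(\log n/Q_0)}$. A suitable $M$ gives $\Pr[m>M]\le e^{-\log n/Q_0}\le1/(2\lambda)$. ∎

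Assign each edge to one endpoint, its *owner*. Call an edge, or a move along it, *live* if its owner is in $\mathbb V_1$.

Let $X$ be uniform on any nonempty subset of $\mathcal X$. Since $\sum_e\Pr[X_e\ne x_e^\circ]\le r$,

$$\sum_eH(X_e)=O(r\log n).\tag{3.3}$$

By Lemma 3.7(b), we can fix a tree for which the edges that are not live have total entropy $O(r\log n/\lambda)$. At that cost, we make their weights common to all of $\mathcal X$.

Put $D_0=\max_{x\in\mathcal X}D_x$. For a node $A$, let $x_A$ be the weights of the live edges owned in $A$. Let $D_{x,A}$ be the distance on $\Sigma$ that uses the moves along these edges, together with an arc of length $D_0(s,t)$ for every pair of states. It depends on $x$ only through $x_A$. For nodes $A'\subseteq A$,

$$D_x=D_{x,\mathbb V}\le D_{x,A}\le D_{x,A'}\le D_0.$$

Hence $D_{x,A}$ also satisfies Lemma 3.6(a) and (b).

Let $B$ be a power of two in $[\log^{1/8}n,2\log^{1/8}n]$. Put $C=4B^3$ and $\Theta=B^{3\ell}$. The *clusters of level $i$* are the maximal nodes that are leaves or have at most $B^i$ vertices. They partition $\mathbb V$.

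Fix a cluster $A$ of level $i+\ell$. The clusters of level $i+h$ inside $A$ have *height* $h$, and those of height $0$ are its *blocks*. A node that is a cluster at several heights is counted once at each. A block is *marked* if it lies in a marked node strictly below $A$.

A sequence consisting of one block is *tame* at height $0$. A sequence of blocks in a cluster of height $h+1$ is *tame* if it is a concatenation of at most $B^2$ tame sequences from clusters of height $h$, at most $\ell^7$ from each.

**Lemma 3.8.** Along a shortest route for $D_{x,A}$, list the blocks that own its live moves.

(a) The list has at most $\Theta/10$ runs of equal entries. Each block has at most $m_1=\mathrm{polylog}(n)$ runs.

(b) Every nonempty subsequence of unmarked blocks with distinct consecutive entries is tame at height $\ell$.

*Proof.* Fix an internal node, and consider the listed owners that lie in it. Every change of child has an end in the ball from Lemma 3.7(c). Between its first and last visits to this ball, the route has length at most $12\ell R+\Lambda$. Each change uses length at least $R/Q_1-\Lambda\ge R/(2Q_1)$. So there are $O(\ell Q_1)$ changes. If we omit the marked children, the same argument gives $O(\ell Q_0)$ changes.

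By Lemma 3.7(a), a cluster of height $h+j$ contains at most $2B^j$ internal nodes above height $h$, and at most $j\log_2B$ of them lie on one branch. Charge each change between clusters of height $h$ to their lowest common ancestor. Taking $h=0$ and $j=\ell$ proves (a).

Taking $j=1$ gives $O(B\ell^5)\le B^2$ runs, of which $O(\ell^6)\le\ell^7$ lie in any one cluster. Passing to a subsequence creates no new runs. Splitting into runs recursively proves (b). ∎

### 3.7 Square-Root Cancellation

Let $\operatorname{Tube}_{x,A}(s,t;g)$ be the set of states $z$ with vertex in $A$ such that

$$D_{x,A}(s,z)+D_{x,A}(z,t)\le D_{x,A}(s,t)+g.$$

**Definition.** A set $\mathcal C\subseteq\mathcal X$ is *$\kappa$-tight on $A$* if the following holds for all $x,x'\in\mathcal C$, all pairs $s,t$ and all integers $1\le V\le|\Sigma|$. With $\sigma=\kappa V^{1/\ell}\sqrt{1+\Delta(s,t)}$,

$$|\operatorname{Tube}_{x,A}(s,t;\Theta\sigma)|\le V\quad\Longrightarrow\quad D_{x',A}(s,t)\le D_{x,A}(s,t)+\sigma.$$

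For $V=|\Sigma|$ the hypothesis always holds, and $V^{1/\ell}=n^{o(1)}$. Smaller values of $V$ are needed only for the induction.

Let $X$ be uniform on $\mathcal X$. A *description* of $A$ is a finite-valued variable generated from $X_A$ and fresh randomness. The *class* of one of its values is the set of inputs in $\mathcal X$ that can produce that value. A description is *$\kappa$-accurate* if all its classes are $\kappa$-tight on $A$. Appending information preserves accuracy.

The next lemma merges descriptions of blocks. It loses a factor $L$ in accuracy that is far smaller than $B^\ell$. Apart from the marked blocks, it pays only for the correlation between blocks.

**Lemma 3.9.** Let $\kappa\ge2\Theta\Lambda$. Suppose each block $b$ of $A$ has a $(\kappa/\Theta)$-accurate description $Y_b$, and a $\kappa$-accurate description $Z_b$ that is a function of $Y_b$. Suppose different blocks use independent randomness. Then there are a variable $W$ generated from $Y$, and a function $E$ of $(X_A,Y,W)$ with $H(E)\le n^{-30}$, such that:

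- $(Z,W,E)$ is an $L\kappa$-accurate description of $A$, where $L=e^{O(\ell\log\ell)}$;
- $\displaystyle I(X;W\mid Z)\le C\big(\mathrm{TC}(Y)-\mathrm{TC}(Z)\big)+\sum_{b\text{ marked}}I(X;Y_b\mid Z_b)$.

*Proof.*

**Step 1: the message.** First put $Y_b$ into $W$ for every marked $b$. This accounts for the last sum. Let $\tilde Z$ be $Z$ with these coordinates replaced by $Y_b$, and condition on $\tilde Z$. By (2.1), $\mathrm{TC}(Y\mid\tilde Z)\le\mathrm{TC}(Y)-\mathrm{TC}(Z)$.

For $h=0,\dots,\ell-1$ in turn, apply Lemma 2.4 conditionally on the message so far. The coordinates are the tuples $Y_c$ of the clusters $c$ of height $h$, and the groups are the clusters of height $h+1$. Append the resulting variable $W_h$ to $W$. The information bounds telescope to $C\cdot\mathrm{TC}(Y\mid\tilde Z)$.

The rest of $W$ consists of random samples that depend only on $\tilde Z$, and these add no information. This proves the second assertion.

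**Step 2: a common tube.** Fix $s,t,V$. Write $\sigma(p,q)=\kappa V^{1/\ell}\sqrt{1+\Delta(p,q)}$ and $\sigma=\sigma(s,t)$. If $\Delta(s,t)\le\Theta$, Lemma 3.6(b) already gives the required bound. So assume $\Delta(s,t)>\Theta$.

Let $\bar D_b$ be the maximum of $D_{x,b}$ over the class of $\tilde Z_b$. Let $\bar D_b^y$ be the maximum over the class of $Y_b=y_b$. Let $\bar D$ be the shortest path closure of $\min_b\bar D_b$. Every $x$ compatible with $\tilde Z$ satisfies $D_{x,A}\le\bar D$. Call such an $x$ *thin* if $|\operatorname{Tube}_{x,A}(s,t;\Theta L\sigma)|\le V$.

Suppose $x$ is thin and compatible with $y$, and suppose

$$D_{x,A}(s,p)+D_{x,b}(p,q)+D_{x,A}(q,t)\le D_{x,A}(s,t)+\sigma.$$

Then $\operatorname{Tube}_{x,b}(p,q;\Theta\sigma)\subseteq\operatorname{Tube}_{x,A}(s,t;2\Theta\sigma)$, which has at most $V$ states. The accuracy of $Z_b$ and $Y_b$ gives

$$\bar D_b(p,q)\le D_{x,b}(p,q)+\sigma(p,q),\qquad\bar D_b^y(p,q)\le D_{x,b}(p,q)+\sigma/\Theta.\tag{3.4}$$

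By Lemma 3.8(a), every shortest route splits into at most $\Theta/10$ *pieces*, each using the live moves of a single block. Each piece is a shortest route for its block.

If no input is thin, there is nothing to prove. Otherwise fix a thin $x_0$, chosen from $\tilde Z$ alone. Put $U=\operatorname{Tube}_{x_0,A}(s,t;\Theta\sigma)$, so that $|U|\le V$. We claim that every thin $x$ satisfies

$$\operatorname{Tube}_{x,A}(s,t;\sigma)\subseteq U.\tag{3.5}$$

Take $z$ in the left side. Apply (3.4) to the pieces of shortest routes for $x$ from $s$ to $z$ and from $z$ to $t$. This gives $D_{x_0,A}(s,z)+D_{x_0,A}(z,t)\le D_{x,A}(s,t)+\sigma+\Theta\sigma/5$. Applying (3.4) along a shortest route for $x_0$ gives $D_{x,A}(s,t)\le D_{x_0,A}(s,t)+\Theta\sigma/10$. The claim follows.

Append to $W$ a list of $N=\Theta^{2\ell+1}$ independent uniform samples from $U$, or an empty list if $U$ is empty. The samples whose vertices lie in unmarked blocks are the *hubs*.

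**Step 3: a formula for the distance.** For hubs $z,z'$ with $\Delta(z,z')\ge0$, put

$$\tau_h(z,z')=2m_1\,\ell^{8h}\,\kappa V^{1/\ell}\sqrt{B^{3h}+\Delta(z,z')}.$$

The times of all hubs lie between those of $s$ and $t$. Hence $\tau_h\le3m_1\ell^{8h}\sigma$ for $h\le\ell$.

Suppose $z,z'$ lie in blocks $b,b'$. Let $\bar D_{b,b'}^y$ be the shortest path closure of $\min(\bar D,\bar D_b^y,\bar D_{b'}^y)$. Define the arc length

$$a^y(z,z')=\max\big\{\bar D_{b,b'}^y(z,z'),\ \bar D(z,z')-\tau_0(z,z')\big\}.$$

It depends only on $y_b$ and $y_{b'}$, and it varies by at most $\tau_0(z,z')$.

For a cluster $c$, let $F_c^y(z,z')$ be the least total arc length of a hub sequence from $z$ to $z'$ whose times are nondecreasing and whose blocks form a tame sequence in $c$. Whether this is finite does not depend on $y$, and we consider only finite entries. Define

$$F(y)=\min\Big\{\bar D(s,t),\ \min_{z,z'}\big[\bar D(s,z)+F_A^y(z,z')+\bar D(z',t)\big]\Big\}.$$

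Every arc overestimates the corresponding distance. So every $x'$ compatible with $y$ satisfies

$$D_{x',A}(s,t)\le F(y).\tag{3.6}$$

For a converse, let $x$ be thin and compatible with $y$. Fix a shortest route from $s$ to $t$ and its pieces, as a function of $x_A$. A piece from $p$ to $q$ in block $b$ is *heavy* if $b$ is unmarked and $\bar D_b(p,q)-D_{x,b}(p,q)>\sigma/\Theta^2$. By (3.4), $\bar D$ overestimates every other piece by at most $\sigma/\Theta$.

For a heavy piece, $\operatorname{Tube}_{x,b}(p,q;\sigma/\Theta)$ has more than $V\Theta^{-2\ell}$ states. If $V'=\lfloor V\Theta^{-2\ell}\rfloor\ge1$, this is the contrapositive of $\kappa$-tightness at $V'$. If $V'=0$, it holds because the piece contains a live move of $b$. By (3.5), this tube lies in $U$. So, except with probability $\Theta e^{-\Theta}$, the tube of every heavy piece contains a hub.

Suppose this happens. List the heavy pieces in order, and group consecutive ones that have the same block. In each group, reroute one piece through a hub in its tube. This adds length at most $\sigma/\Theta$ and splits the piece into two, both of which satisfy (3.4). By Lemma 3.8(b), the blocks of the chosen hubs form a tame sequence.

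Between consecutive hubs $z,z'$, the heavy pieces belong to the blocks $b,b'$ of those hubs, and there are at most $2m_1$ of them. By (3.4), their total overestimate under $\bar D$ is at most $\tau_0(z,z')$. Each of them is overestimated by at most $\sigma/\Theta$ under $\bar D_{b,b'}^y$. So $a^y(z,z')$ exceeds the length of this part of the route by at most $\sigma/\Theta$ per piece.

At most $2m_1$ heavy pieces lie before the first hub or after the last. Summing all errors gives

$$F(y)\le D_{x,A}(s,t)+3m_1\sigma.\tag{3.7}$$

If there is no heavy piece, the term $\bar D(s,t)$ gives the same bound.

**Step 4: the formula is concentrated.** We define clipped versions $\hat F_c$ of the tables $F_c$. At height $0$, let $\hat F_c=F_c$, whose only finite entries are the zeros on the diagonal.

At height $h+1$, an entry of $F_c$ is a minimum of sums. Each sum consists of at most $B^2$ entries of height $h$ and the arcs joining them. Let $F'_c$ be the same minimum with the clipped entries substituted. Let $\hat F_c(z,z')$ be $F'_c(z,z')$ clipped to within $\tau_{h+1}(z,z')$ of its median given $\tilde Z,W_0,\dots,W_h$. Say that $c$ *fails* if clipping changes one of its entries.

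Each sum has at most $2B^2$ terms. Each term varies by at most twice its own $\tau_h$, and the time spans of the terms add up to $\Delta(z,z')$. So their squared ranges sum to at most $4\ell^{-16}\tau_{h+1}(z,z')^2$.

Each term involves at most two clusters of height $h$, and each such cluster is involved in at most $3\ell^7$ terms. Lemma 2.5 therefore applies with $v=24\ell^{-9}\tau_{h+1}(z,z')^2$. Take $m=40\ell^2$. The deviation in that lemma is then $O(\ell^{-1/2})\,\tau_{h+1}(z,z')$, which is below the clipping threshold. Hence $c$ fails with probability at most $N^2B^{6-m}\le(2N)^{-2}$.

Failure of $c$ is determined by $Y_c$, and at most $N$ clusters of each height contain a hub. By Lemma 2.4(b), the probability that at least $f$ clusters of a given height fail is at most $N^f(2N)^{-f}=2^{-f}$. Take $f=\lceil100\log_2n\rceil$.

A failure at height $h$ changes an entry by at most the range of $F'_c$, which is $O(B^2m_1\ell^{8h}\sigma)$. This change enters an entry at height $\ell$ at most $\ell^{7(\ell-h)}$ times. So if fewer than $f$ clusters fail at every height, all entries of $F_A^y$ lie within $O(\ell fB^2m_1\ell^{8\ell}\sigma)$ of numbers determined by $(Z,W)$.

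**Step 5: accuracy.** Call an outcome *bad* if, for some $s,t,V$, at least $f$ clusters of one height fail, or $X$ is thin and the tube of one of its heavy pieces contains no hub. A union bound shows that this has probability at most $n^{-50}$. Let $E=X_A$ on bad outcomes and $E=\bot$ otherwise. Then $H(E)\le n^{-30}$.

A class with $E\ne\bot$ fixes $x_A$, so it is tight. Let $x,x'$ lie in one class with $E=\bot$. They arise with some values $y,y'$ in outcomes that are not bad. If $x$ is thin, then (3.6), Step 4 and (3.7) give

$$D_{x',A}(s,t)\le F(y')\le F(y)+O(\ell fB^2m_1\ell^{8\ell}\sigma)\le D_{x,A}(s,t)+L\sigma$$

for a suitable $L=e^{O(\ell\log\ell)}$. ∎

The factor $C$ makes the information bound look expensive. However, correlated descriptions are also cheaper to store together. When we keep descriptions at many accuracies, these two effects cancel exactly.

**Lemma 3.10.** At cost $r/\lambda$, we can ensure that $|D_x-D_{x'}|\le n^{o(1)}\sqrt{1+\Delta}$ for all $x,x'\in\mathcal X$.

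*Proof.* Put $\kappa_0=2\Theta\Lambda$ and $u^*=\lceil M+2C\log(\lambda\log^2n)\rceil=O(\log n/\ell^4)$. For each cluster $A$ of level $j\ell$, we construct descriptions $Z_A^0,\dots,Z_A^{u^*}$ such that:

- each one determines the next;
- $Z_A^0$ determines $X_A$;
- $Z_A^u$ is $\kappa_0L^j\Theta^u$-accurate.

At level $0$, the cluster $A$ is a leaf. In a shortest route, replace the part between the first and last owners by a single arc. Also replace the live move just before it and the one just after it, if present. This shows that $D_0-D_{x,A}\le16\ell Q_1\Lambda+3\Lambda\le\kappa_0$. So we may take $Z_A^0=X_A$ and let the other descriptions be constant.

At the next level, apply Lemma 3.9 for each $u\ge1$ to $Y_b=Z_b^{u-1}$ and $Z_b=Z_b^u$, with fresh randomness. Call the results $W^u$ and $E^u$. Write $Z^u=(Z_b^u)_b$, and put

$$Z_A^u=\big(Z^u,(W^v,E^v)_{v\ge u}\big)\quad(u\ge1),\qquad Z_A^0=(X_A,Z_A^1).$$

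Let $I_A(u)=I(X;Z_A^u)$ and $T_u=\mathrm{TC}(Z^u)$. The blocks use independent randomness, so $I(X;Z^u)=\sum_bI_b(u)-T_u$. In particular, $I_A(0)=\sum_bI_b(0)-T_0$.

For $v>u$, the message $W^v$ is generated from a function of $Z^u$, so it adds no information. Hence, for $u\ge1$,

$$I_A(u)\le\sum_bI_b(u)-T_u+C(T_{u-1}-T_u)+\sum_{b\text{ marked}}\big(I_b(u-1)-I_b(u)\big)+n^{-20}.$$

Put $\theta=1+1/C$ and

$$\Phi_A=(C+1)I_A(0)+\sum_{u=1}^{u^*}\theta^uI_A(u).$$

Add the preceding relations with these weights. Since $C\theta=C+1$, the coefficient of $T_u$ is zero for $u<u^*$, and it is negative for $u=u^*$. For a marked block, each coefficient grows by a factor of at most $\theta$. Therefore

$$\Phi_A\le\sum_{b\text{ unmarked}}\Phi_b+\theta\sum_{b\text{ marked}}\Phi_b+n^{-10}.$$

After $J=O(\log n/\ell^2)$ steps we reach $A=\mathbb V$. A leaf that owns a live edge lies in at most $M$ marked nodes, and all other leaves have $\Phi=0$. By (3.3), $\Phi_{\mathbb V}=O(\theta^MCr\log n)$. Thus

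$$I(X;Z_{\mathbb V}^{u^*})\le\theta^{-u^*}\Phi_{\mathbb V}\le r/\lambda.$$

So some class of $Z_{\mathbb V}^{u^*}$ contains at least an $e^{-r/\lambda}$ fraction of $\mathcal X$. This class is $\kappa_0L^J\Theta^{u^*}$-tight, where $L^J=n^{O(\log\ell/\ell)}$ and $\Theta^{u^*}=n^{O(1/\ell^2)}$. Take $V=|\Sigma|$ in the definition of tightness. ∎

### 3.8 Near-Optimal Bound on the Approximation Error

**Theorem 3.11.** Let $G$ be a connected undirected graph on $n$ vertices with arbitrary nonnegative private weights, and let $\gamma=\gamma(G,\mathcal Q)$. For single-edge neighbors, the following hold.

(a) For $1/\log n\le\epsilon\le1$ and a suitable public $\alpha$, Algorithm 1 is $\epsilon$-DP. With probability at least $1-1/n$, its output $a$ satisfies

$$\max_{(u,v)\in\mathcal Q}|d_a(u,v)-d_w(u,v)|\le\gamma\cdot n^{O(\log\log\log n/\log\log n)}.$$

(b) Every $(1,0.1)$-DP algorithm that meets an error bound on $\mathcal Q$ with probability at least $0.9$ on every input has error bound $\Omega(\gamma/\log^2n)$.

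*Proof.* (a) Privacy is Lemma 3.1. For accuracy, let $\mathcal X\subseteq\mathcal D$ have diameter at most $r$, where $\lambda\le r\le n^3$.

The steps of Sections 3.5–3.7 have total cost $O(r\log^4n/\lambda)\le\eta r$. By Lemmas 3.6(c) and 3.10, any two remaining inputs have gap at most $n^{o(1)}\sqrt{1+\Delta^*}=\gamma n^{o(1)}$. This bound does not depend on $\mathcal X$ or $\mathcal D$. Let $\alpha$ be the larger of this bound and $\lambda$.

If all pairwise gaps in $\mathcal X$ exceed $\alpha$, only one input can remain. Hence $|\mathcal X|\le e^{\eta r}$. For $r<\lambda$, such a set has at most one element, since $\operatorname{gap}\le\operatorname{dist}$. The case $r>n^3$ follows from the case $r=n^3$. Now apply Lemma 3.2. Rounding changes each distance by at most one.

(b) Take $w$ attaining $\gamma$. For large $N$ and every $y\in\{0,1\}^{\mathbb E}$, the weights $Nw+y$ have the same shortest paths as $w$. Their distances are a known vector plus $\mathbf A_wy$.

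There is a nonempty column set $F$ such that every $z\in\{0,\pm1\}^F$ with at least $|F|/10$ nonzero entries has $\|\mathbf A_wz\|_\infty\ge\beta$, where $\beta=\Omega(\gamma/\log^2n)$. Otherwise $O(\log n)$ rounds of partial coloring would contradict Lemma 2.3.

Let $y$ be uniform on $\{0,1\}^F$. An answer with error below $\beta/2$ determines $90\%$ of its bits. So the expected fraction of correctly guessed bits is at least $0.81$. Under $(1,0.1)$-DP, each bit is guessed with probability at most $(e+0.1)/(e+1)<0.76$, a contradiction. ∎

**Comments.** The output is a synthetic graph on the original edge set, so any shortest path routine can be run on it. Single-edge neighbors are used in (3.3) and Lemma 3.6, where $r$ changes must affect at most $r$ weights. Undirectedness is used in Lemmas 3.3, 3.5 and 3.7. The lower bound on $\epsilon$ keeps $\lambda$ polylogarithmic.

## 4 Graphs with Small Feedback Vertex Set

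The feedback vertex set number of $G$ is the least number of vertices whose deletion leaves a forest. By Theorem 3.11, it remains to bound $\gamma$, and this involves only fixed paths.

**Lemma 4.1.** We have $\gamma=\tilde O(k^{1/4})$ if $G$ has feedback vertex set number at most $k$, where $k\ge1$. We have $\gamma=\tilde O(\sqrt h)$ if some $h$ vertices meet every pair in $\mathcal Q$. We have $\gamma=\tilde O(\sqrt p)$ if $G$ has treewidth $p$.

*Proof.* Suppose every path is a disjoint union of at most $a$ sets from a family in which every edge appears at most $b$ times. Then $\gamma_2\le\sqrt{ab}$. For all paths in a forest, the dyadic intervals of a heavy path decomposition, together with the light edges, give $a=O(\log^2n)$ and $b=O(\log n)$.

Fix weights with unique shortest paths. Every shortest path through a vertex $z$ lies in the shortest path tree of $z$. So the paths meeting a given set of $h$ vertices have $\gamma_2=\tilde O(\sqrt h)$. This proves the second claim.

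Let $S$ be a feedback vertex set of size at most $k$. By random sampling, some $O(\sqrt k\log n)$ vertices meet every shortest path that contains more than $\sqrt k$ vertices of $S$. Those paths have $\gamma_2=\tilde O(k^{1/4})$.

Every other path consists of $O(\sqrt k)$ single edges and paths of the forest $G-S$. For these paths, $a=O(\sqrt k\log^2n)$ and $b=O(\log n)$. The triangle inequality for $\gamma_2$ proves the first claim.

For the third claim, take a balanced separator of at most $p+1$ vertices, and use its shortest path trees for the paths that meet it. Every other path is a unique shortest path within one component, and we recurse there. Each edge lies in $O(p\log n)$ of the resulting trees. ∎

**Theorem 4.2.** Consider connected undirected graphs with arbitrary nonnegative weights, single-edge neighbors and $1/\log n\le\epsilon\le1$. Algorithm 1 is $\epsilon$-DP and, with probability at least $1-1/n$, has error at most:

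- $k^{1/4}n^{o(1)}$ for APSP distances if the feedback vertex set number is at most $k$, where $k\ge1$;
- $n^{1/4+o(1)}$ for APSP distances on every graph;
- $\sqrt p\,n^{o(1)}$ for APSP distances if the treewidth is $p$;
- $\sqrt h\,n^{o(1)}$ for the distances from $h$ given vertices to all vertices.

For every $k\le n$, some $n$-vertex graph with feedback vertex set number at most $k$ requires APSP error $\tilde\Omega(k^{1/4})$, even under $(1,0.1)$-DP.

*Proof.* The upper bounds follow from Theorem 3.11(a) and Lemma 4.1. Bodwin et al. (2024) construct graphs on at most $k$ vertices whose unique shortest paths have hereditary edge discrepancy $\tilde\Omega(k^{1/4})$. Attach pendant vertices until there are $n$, and apply the proof of Theorem 3.11(b). ∎

**Comments.** Because of the factor $n^{o(1)}$, the first bound is an improvement when $k$ grows polynomially with $n$. For very small $k$, the earlier algorithms remain better.

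## 5 Conclusion

For single-edge neighbors and constant $\epsilon$, the discrepancy of fixed shortest paths determines the optimal error on every undirected graph up to a factor $n^{o(1)}$. This settles the exponents for general graphs and for the feedback vertex set number in that model, under both pure and approximate DP.

We do not obtain a polynomial-time algorithm or a polylogarithmic overhead. The proof also does not cover directed graphs, polynomially small $\epsilon$, or $\ell_1$ neighbors with real weights.
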